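# Is Arm Guidance Necessary? Network-Assist Online Learning with Unsorted Congestion States

Claude

*Autonomous unpublished manuscript*

Abstract—**In network-assist online learning, a signal names the current network state and supplies a shortlist of arms for it. Without the shortlists, $S$ states and $K$ arms cost regret of order $\sqrt{SKT}$. We ask whether shortlists are still needed when the arms are sending rates and the states are degrees of congestion, so that more congestion makes higher rates relatively less attractive. We show that they are not, even if the agent is never told which states are the more congested ones. The minimax regret is $\tilde\Theta(\sqrt{(S+K)T})$, although the payoff matrix may have full rank and any assignment of optimal arms to states is possible. In particular, this determines, up to logarithms, the regret of contextual bandits whose mean payoffs form a Monge matrix with unknown row order. If the order is revealed, a second algorithm attains $\sqrt{KT}$ up to logarithmic factors, and its $\sqrt{\log S}$ dependence on the number of states is necessary. Both guarantees allow the states to react to the agent's past decisions, and both extend to continuous arm spaces.**

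## I. Introduction

The best operating parameter of a protocol depends on the condition of the network. Dai, Wang, Ye and Lui [1] model this as a multi-armed bandit (MAB) with a *network-assist* signal that has two roles. *State reflection* names the current state $s$, and *arm guidance* narrows the $K$ arms to a subset $\mathcal A_s$. Running one learner per state, they obtain regret
$$O\Big(\sqrt{S\max\nolimits_s|\mathcal A_s|\,T\log T}+CM\Big)$$
for $S$ states, $M$ state changes and signal delay at most $C$. This is $\tilde O(\sqrt{KT})+O(CM)$ when the subsets partition the arms evenly. Without guidance, it is $\tilde O(\sqrt{SKT})+O(CM)$.

The two roles ask very different things of the network. A router can report its condition, but a correct shortlist requires knowledge of the payoffs that the agent is trying to learn. In the congestion control application of [1], the shortlists are set by hand: the upper half of a parameter range for the uncongested state, and the lower half for the congested one. This choice reflects a qualitative principle, namely that congestion favors lower rates. *Can the principle alone replace the shortlists?*

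At first sight it cannot. States in the model of [1] are labels discovered over time, and they come with no order. Any map from states to arms becomes monotone once the states are suitably sorted, so the principle excludes no policy. Nevertheless, the answer is yes. Our contributions are the following.

1) We prove a structural lemma. Each dyadic block of arms has logarithmically many *pivot* arms, common to all states. In every state and from every arm, some pivot recovers a constant fraction of the gap to the optimum.
2) For unsorted states, we design URN-DUEL, in which the states learn pivots from one another. Its regret is $\tilde O(\sqrt{(S+K)T})$.
3) For sorted states, we design TREE-SWAP, whose regret is $\sqrt{KT}$ times a polynomial in $\log(SKT)$.
4) We prove lower bounds that match both results up to logarithms. We also show that a purely ordinal version of the principle is useless for unsorted states.

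## II. System Model and Problem Formulation

There are $T\ge2$ slots, a set $\mathcal S$ of $S$ states, and arms $[K]=\{1,\dots,K\}$, $K\geq 2$, listed by increasing rate. In slot $t$ the environment selects a state $s_t$, and the agent receives a label $\hat s_t$. The agent plays an arm $a_t$ and observes a fresh sample from an unknown distribution on $[0,1]$. This distribution depends only on $(s_t,a_t)$ and has mean $u_{s_t}(a_t)$.

There is no arm guidance. Unless stated otherwise, the environment may select $s_t$ using the whole past, including the agent's earlier decisions.

Let $a^\star_s$ be the smallest maximizer of $u_s$, and let $g_s(a)=u_s(a_s^\star)-u_s(a)$. The regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T g_{s_t}(a_t)\Big].\tag{1}$$

The signal is *timely* if $\hat s_t=s_t$ for all $t$. It is *delayed*, as in [1], if each of at most $M$ state changes is announced within $C$ slots and before the next change. The old label is shown in the meantime.

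**Assumption 1 (persistence).** *There are a total order $\preceq$ on $\mathcal S$ and a number $\kappa\ge1$ with the following property. For all arms $a<a'$ and states $s\preceq s'$, the difference $d(\cdot)=u_\cdot(a')-u_\cdot(a)$ satisfies*
$$d(s')\ge0\ \Rightarrow\ d(s)\ge d(s')/\kappa,\qquad d(s)\le0\ \Rightarrow\ d(s')\le d(s)/\kappa.\tag{2}$$

Read $s\preceq s'$ as "$s'$ is at least as congested as $s$". An advantage of the higher rate then persists, up to a factor $\kappa$, when congestion falls. An advantage of the lower rate persists when congestion rises.

If every $d$ is non-increasing, the payoffs have *decreasing differences* [2], which means that they form a *Monge matrix*. Then (2) holds with $\kappa=1$. We assume no concavity or unimodality in the arm and no smoothness in the state.

The states are *sorted* if the agent knows $\mathcal S$ and $\preceq$, and *unsorted* if it sees only opaque labels. The agent never knows $\kappa$.

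By duplicating the top arm, we may assume $K=2^h$. This preserves (2) and at most doubles $K$. Put $m=\lceil\log_2T\rceil+1$. A *block* is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[K]$ with $0\le j<h$. The *sibling* $\bar w$ of a block $w$ is the other half of the dyadic interval of length $2|w|$ that contains $w$. We use three facts:

- Each arm lies in $h$ blocks.
- $\sum_w|w|=hK$.
- For $a\ne b$, exactly one block $w$ satisfies $b\in w$ and $a\in\bar w$.

## III. Algorithm Design

Both algorithms improve an arm $b$ by jumping from a block containing $b$ to its sibling. The next lemma, proved in Appendix A, says that a few landing points serve all states.

**Lemma 1 (pivots).** *Under Assumption 1, each block $w$ has a map $\phi_w:\mathcal S\to\bar w\cup\{\bot\}$ such that:*

*(i) $\phi_w(s)=\bot$ if and only if $a_s^\star\notin\bar w$.*

*(ii) $\phi_w$ takes at most $m$ values in $\bar w$, called the pivots of $w$, and changes value at most $m+1$ times along $\preceq$.*

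*(iii) If $a^\star_s\in\bar w$ and $b\in w$, then*
$$u_s(\phi_w(s))-u_s(b)\ \ge\ \frac{g_s(b)-1/T}{2\kappa}.\tag{3}$$

The pivots depend on the unknown payoffs, so they must be learned.

### A. Unsorted State Algorithm (URN-DUEL)

Each state keeps an incumbent arm and periodically tests it in a duel against a challenger. Challengers come from urns shared by all states. A winning challenger leaves an extra ball in its urn, which makes other states more likely to try it. The algorithm never attempts to sort the states.

Given a bound $B$ on $K$ plus the number of states visited, set
$$N=\max\Big\{8m,\ \big\lceil m^{-4}\sqrt{T/B}\,\big\rceil\Big\},\qquad \gamma=8m/N.\tag{4}$$

**Algorithm 1** URN-DUEL

```
1: For each block w, put in urn U_w one ball for each arm of its sibling;
2: for t = 1, ..., T do
3:    Receive label s; if it is new, create a copy of Subroutine 1 for it;
4:    Run the copy of s for one slot, while all other copies stay paused;
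5: end for
```

**Subroutine 1** Hold and duel

```
1: b = 1;
2: loop
3:    Hold: play b for N slots;
4:    Choose w uniformly among the h blocks containing b;
5:    Read a challenger a off a uniformly random ball of U_w;
6:    Add an extra ball labelled a to U_w, and set z = 1;
7:    while 0 < z < N do
8:       Play a and observe X; then play b and observe Y;
9:       With probability 1/2 + (X - Y - γ)/4 set z = z + 1, else z = z - 1;
10:   end while
11:   if z = N then b = a (a win), else remove the extra ball;
12: end loop
```

The extra ball is added *before* the outcome is known. An environment that abandons a state in the middle of a promising duel therefore cannot withhold the reinforcement.

Since $S$ is unknown, we start with $B=2K$. Whenever $K$ plus the number of labels seen exceeds $B$, we double $B$ and restart.

For delayed signals we adapt the rollback of [1], which requires knowing $C$. When a change is announced, the agent restores its entire memory to its value $C$ slots earlier, or to its value just after the previous rollback if that is more recent.

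### B. Sorted State Algorithm (TREE-SWAP)

Identify $\mathcal S$ with $[S]$ in the known order. Each block $w$ runs Exp4 [3] on a distribution $P_w$ over all maps $\phi:[S]\to\bar w\cup\{\bot\}$, where $\bot$ means "keep the current arm".

The initial $P_w$ is a fixed-share prior [4] along the *state* axis. The value $\phi(1)$ is uniform. Each later value $\phi(s+1)$ is redrawn uniformly with probability $1/S$, and otherwise equals $\phi(s)$.

The blocks are combined through a stationary distribution, as in the swap regret reduction of Blum and Mansour [5]. Put
$$\Lambda=1+(m+2)\ln(SK),\qquad \eta=\sqrt{\Lambda hK/T}.$$

**Algorithm 2** TREE-SWAP

```
1: for t = 1, ..., T do
2:    Receive label s; let q_w(z) = P_w{φ : φ(s) = z} for all w and z;
3:    Define a random move from an arm b: choose w uniformly among the
         blocks containing b, draw z from q_w, and go to z (stay if z = ⊥);
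4:    Draw b_t from a stationary distribution of this Markov chain;
5:    Make one move from b_t, with block w_t and symbol z_t, reaching a_t;
6:    Play a_t and observe X_t;
7:    Set loss_t(φ) = (1 - X_t) · 1{φ(s) = z_t} / q_{w_t}(z_t);
8:    Multiply P_{w_t}(φ) by exp(-η · loss_t(φ) / |w_t|) and normalize;
9: end for
```

The maps need not be enumerated. Each $P_w$ is a Markov chain reweighted position by position, so its marginals are given by products of matrices of order $|w|+1$. Storing partial products in a sparse binary tree over $[S]$ gives $\mathrm{poly}(K,\log S)$ arithmetic operations per slot.

## IV. Theoretical Analysis

Assumption 1 is in force throughout this section.

### A. Performance Guarantee of URN-DUEL

**Theorem 1.** *For unsorted states and a timely signal, URN-DUEL satisfies*
$$R(T)=O\big(\kappa^2\sqrt{(S+K)T}\,\log^5T\big).\tag{5}$$
*If the signal is delayed, and the states and delays are fixed in advance, the same bound holds with $CM$ added.*

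**Remark 1.** *The bound $\tilde O(\sqrt{KT})$ in [1, Remark 1] requires shortlists that partition the arms, which forces $S\le K$. For constant $\kappa$, Theorem 1 reaches that rate throughout this range with no shortlists. It also competes with the best of all arms, rather than the best arm on a shortlist. The proof is in Appendix B.*

### B. Performance Guarantee of TREE-SWAP

**Theorem 2.** *For sorted states, TREE-SWAP satisfies*
$$R(T)\le4\kappa h^{3/2}\sqrt{\Lambda KT}+1+3\kappa\,\mathbb E\big|\{t:\hat s_t\ne s_t\}\big|.\tag{6}$$

**Remark 2.** *Exp4 over all monotone policies gives $O(K\sqrt{T\log S})$, so (6) saves a factor $\sqrt K$ up to logarithms. For a delayed signal, the last term is at most $3\kappa CM$. Here the delays may also be chosen adaptively, and the agent needs neither rollback nor knowledge of $C$. The proof is in Appendix C.*

### C. Continuous Arm Space

Let the arms be $[0,1]$. As in [1], assume $|u_s(a)-u_s(a')|\le L|a-a'|^\beta$ whenever $|a-a'|\le\delta_0$, where $0<\beta\le1$ is known.

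**Corollary 1.** *Let $T\ge\delta_0^{-(2\beta+1)}$ and let the signal be timely. Run on a uniform grid, URN-DUEL has regret*
$$\tilde O\Big((\kappa^2+L)\,T^{\frac{\beta+1}{2\beta+1}}+\kappa^2\sqrt{ST}\Big),$$
*and TREE-SWAP has regret $\tilde O\big((\kappa\sqrt{\log 2S}+L)\,T^{\frac{\beta+1}{2\beta+1}}\big)$. Here $\tilde O$ hides powers of $\log T$. Delays add the terms given in Theorems 1 and 2.*

*Proof.* Use the grid $\{i/K:i\in[K]\}$, where $K$ is the least power of two with $K\ge T^{1/(2\beta+1)}$. The grid inherits (2), and restricting to it costs at most $LTK^{-\beta}$. Apply Theorems 1 and 2. □

**Remark 3.** *For $\beta=1$ and constant $\kappa$ and $L$, the bound of [1] is $\tilde O(\sqrt S\,T^{2/3})$. Ours is $\tilde O(T^{2/3}+\sqrt{ST})$ without knowledge of the order. Thus $T^{1/3}$ unsorted states can be handled at the exponent $2/3$, which is optimal already for one state [6].*

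### D. Lower Bounds

**Theorem 3.** *For every agent, each of the following bounds holds on some instance with Bernoulli payoffs, a timely signal and a state sequence fixed in advance.*

*(a) For unsorted states, $\kappa=1$ and $T\ge2(S+K)$: $R(T)=\Omega(\sqrt{(S+K)T})$.*

*(b) For unsorted states, an integer $2\le k\le K$, $\kappa=2k^{3/2}$ and $T\ge Sk$: $R(T)=\Omega(\sqrt{SkT})$.*

*(c) For sorted states, $\kappa=1$, $S\ge2K$ and $T\ge K^3\log_2(S/K)$: $R(T)=\Omega(\sqrt{KT\log(S/K)})$.*

**Remark 4.** *Part (a) shows that Theorem 1 is optimal up to logarithms for constant $\kappa$. Part (b) shows that some polynomial dependence on $\kappa$ is unavoidable. With $k=K$, it also shows that the ordinal single-crossing condition [7], which constrains only the sign of $d$, cannot improve on $\sqrt{SKT}$. Part (c) shows that the factor $\sqrt{\log S}$ in Theorem 2 cannot be removed. The proof is in Appendix D.*

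## V. Application to Rate-Based Congestion Control

**Model Mapping.** Let an arm be a sending rate $a\ge0$, and let state $s$ carry unknown cross traffic $y_s$. Suppose that, after normalization,
$$u_s(a)=f(a)-a\,\Psi(a+y_s).\tag{7}$$
Here $f$ is an arbitrary unknown utility. The function $\Psi$ is an unknown non-decreasing convex price of load, such as a queueing delay.

For $a<a'$, the quantity
$$a'\Psi(a'+y)-a\Psi(a+y)=(a'-a)\Psi(a'+y)+a\big[\Psi(a'+y)-\Psi(a+y)\big]$$
is non-decreasing in $y$. Ordering the states by $y_s$ therefore gives $\kappa=1$. If each state further distorts (7) by its own increasing function, with all slopes in a common interval $[c,\kappa c]$, $c>0$, then (2) holds with that $\kappa$.

**Network-Assist Signal.** A path or cell identifier names a state without revealing its load, which is the setting of Theorem 1. A quantized load report reveals the order, which is the setting of Theorem 2. In the second case, the regret bound grows only as the square root of the number of bits in the report.

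**Scope.** These are worst-case guarantees with unoptimized logarithmic factors, and we report no experiments. As in [1], regret is measured along the states that actually occur. It does not credit an agent for steering the network toward better states.

## VI. Related Work

The model, its congestion control motivation and the rollback technique come from [1]. For general payoffs, the $\sqrt{SKT}$ rate of separate learners is optimal [8].

The closest bounds that are additive in $S$ and $K$ concern *context-lumpable* bandits, whose payoff matrix has only $r$ distinct rows. Lee et al. [9] obtain $\tilde O(\sqrt{r^3(S+K)T})$ for i.i.d. contexts and also treat low-rank matrices. Lu and Zhang [10] study the optimal rate in the lumpable model. These results give no improvement here. The Monge matrix $u_s(a)=1-|a+s-K-1|/K$, with $S=K$, has $K$ distinct rows, $K$ distinct optimal arms and full rank.

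Monotonicity of optimal decisions under decreasing differences or single crossing is classical [2], [7]. It underlies fast algorithms for the row optima of noiseless matrices with known orders [11]. Hütter et al. [12] estimate Monge and permuted Monge matrices from noisy observations of every entry, but do not consider regret.

Han, Zhou and Weissman [13] exploit monotone optimal actions when the context order is known and each play reveals rewards for many contexts and actions. Chatterjee and Sen [14] assume that rewards are monotone in an observed numerical context. We know of no earlier regret bound that exploits Monge structure with a hidden context order.

Several of our tools are borrowed. Reinforcing successful treatments in an urn goes back to the randomized play-the-winner rule [15], and our duel is a sequential test in the style of Wald [16]. Spreading jumps evenly over distance scales resembles small-world navigation [17]. TREE-SWAP is assembled from [3]–[5]. The new ingredients are Lemma 1 and the two ways of learning its pivots.

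## VII. Conclusion

When congestion persistently favors lower rates, an agent can do without arm guidance. Bare state labels suffice for regret $\tilde\Theta(\sqrt{(S+K)T})$, and revealing their order reduces the dependence on $S$ to $\sqrt{\log S}$. We leave open the exact dependence on $\kappa$. We also leave open the case in which the order of the *arms* is hidden as well, as it would be in channel selection.

## Appendix

### A. Proof of Lemma 1

The map $s\mapsto a_s^\star$ is non-increasing. Otherwise $a=a^\star_s<a'=a^\star_{s'}$ for some $s\preceq s'$. Since $a'$ is the smallest maximizer at $s'$, we have $d(s')>0$. Then (2) gives $d(s)>0$, contradicting the optimality of $a$ at $s$.

Hence $I=\{s:a_s^\star\in\bar w\}$ is an interval of states. Set $\phi_w=\bot$ outside $I$. Assume that $\bar w$ lies above $w$. The other case follows by reversing both orders, which exchanges the two implications in (2).

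For $s\in I$, let $D(s)=\min_{b\in w}g_s(b)\in[0,1]$. Define the nested sets
$$I_i=\{s\in I:D(s)\ge2^{-i}\}\quad(1\le i<m),\qquad I_m=I.$$
For $s\in I$, let $i$ be the least index such that $I_i$ is nonempty and $s\preceq\max I_i$. Put $\theta=\max I_i$ and $\phi_w(s)=a^\star_\theta$. The index $i$ is non-decreasing in $s$, so (i) and (ii) hold.

We have $D(s)\le2^{1-i}$. This is trivial for $i=1$, and otherwise it follows from $s\notin I_{i-1}$. If $i<m$, then $D(\theta)\ge2^{-i}\ge D(s)/2$. If $i=m$, then $D(s)\le1/T$. In both cases,
$$D(\theta)\ge(D(s)-1/T)/2.$$

Let $c$ be a best arm of $w$ under $s$. Then $c<a^\star_\theta$ and $u_\theta(a_\theta^\star)-u_\theta(c)\ge D(\theta)\ge0$. Since $s\preceq\theta$, (2) gives $u_s(a^\star_\theta)-u_s(c)\ge D(\theta)/\kappa$. Moreover, $u_s(c)-u_s(b)=g_s(b)-D(s)\ge0$ for $b\in w$. Adding these,
$$u_s(\phi_w(s))-u_s(b)\ge\frac{D(s)-1/T}{2\kappa}+g_s(b)-D(s)\ge\frac{g_s(b)-1/T}{2\kappa}.\qquad\square$$

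### B. Proof of Theorem 1

We first fix $B$ and consider a timely run of at most $T$ slots that visits at most $B-K$ states. We show that its regret is $O(\kappa^2m^5\sqrt{BT})$.

If $\sqrt{T/B}\le8m^5$, this follows from $R(T)\le T$. We may therefore assume
$$m^{-4}\sqrt{T/B}\le N\le2m^{-4}\sqrt{T/B},\qquad h\le m,\qquad 1/T\le\gamma\le1.\tag{8}$$

**Lemma 2.** *Consider a duel, run to completion, with $\delta=u_s(a)-u_s(b)$. Let $\pi$ be the probability of a win and $\tau$ the number of two-slot steps. Then:*

*(i) $\mathbb E\tau\le2N$ and $-\delta\,\mathbb E\tau\le2$.*

*(ii) $\pi\ge(\delta-\gamma)/2$.*

*(iii) $\pi\le1/T$ if $\delta\le\gamma/2$, and $\pi\le\delta$ if $\delta>\gamma/2$.*

*Proof.* The counter is a $\pm1$ random walk with drift $\mu=(\delta-\gamma)/2\in[-1,1/2]$. If $\mu=-1$, the duel is lost in one step and all claims hold.

Otherwise put $\rho=(1-\mu)/(1+\mu)$. The gambler's ruin formula and Wald's identity give
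$$\pi=\Big(\sum_{i=0}^{N-1}\rho^i\Big)^{-1},\qquad \mu\,\mathbb E\tau=N\pi-1.\tag{9}$$
For $\mu\ge0$ we have $\pi=(1-\rho)+\rho^N\pi$, where $\mu\le1-\rho\le2\mu$ and $\rho^N\pi\le1/N$. Hence
$$\mu\le\pi\le2\mu+1/N.\tag{10}$$
For $\mu<0$ we have $\rho\ge e^{2|\mu|}$ and $1-1/\rho\le2|\mu|$. Bernoulli's inequality and the AM–GM inequality give
$$1-2N|\mu|\le\rho^{-N}\le N\pi\le\rho^{-(N-1)/2}\le e^{-|\mu|N/2}.\tag{11}$$

By (9)–(11), $\mathbb E\tau\le2N$ when $\mu\neq0$. When $\mu=0$, $\mathbb E\tau=N-1$. Also, $-\delta\,\mathbb E\tau\le-2\mu\,\mathbb E\tau\le2$. This proves (i).

Claim (ii) follows from (10) if $\mu\ge0$ and is trivial otherwise.

If $\delta\le\gamma/2$, then $\mu\le-\gamma/4$, and (11) gives $\pi\le e^{-m}\le1/T$. If $\delta>\gamma/2$, then (10) and (11) give $\pi\le\max\{\delta-\gamma,0\}+1/N\le\delta$, because $1/N\le\gamma/2$. □

**Setup.** Index the duels by $k$ in the order in which they start. There are at most $T/N$ of them, since each follows its own completed hold.

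When a duel starts, we generate in advance all the payoffs and coins it will use, and reveal them as its slots occur. This does not change the law of the process, because neither the agent nor the environment sees unread values. It gives every started duel a length and an outcome, even if the duel is never finished. Below, "win" refers to this outcome.

Let $\mathcal F_k$ contain the history up to the choice of the $k$th duel's block, together with the complete data of all earlier duels. Let $x_k$ be the gap of the incumbent in duel $k$, which is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the block $w_k$ and the challenger $c_k$, Lemma 2 applies to the duel, with quantities $\delta_k,\pi_k,\tau_k$. Define
$$\Gamma=\mathbb E\sum_k(x_k+\gamma),\qquad W=\mathbb E[\text{number of wins}].$$

**Step 1: regret in terms of $\Gamma$.** The hold before duel $k$ costs $Nx_k$. Since gaps are nonnegative, the duel itself costs at most $\tau_k(2x_k-\delta_k)$, whether or not it finishes. Each state has at most one hold that is not followed by a duel. Lemma 2(i) yields
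$$R(T)\le NB+5N\Gamma+2T/N.\tag{12}$$

**Step 2: there are few wins.** Call duel $k$ *sound* if $\delta_k>\gamma/2$. By Lemma 2(iii), the expected number of unsound wins is at most $1$.

Give each visited state $s$, with incumbent $b$, the potential $\ln(1+g_s(b)/\gamma)\in[0,m]$. A sound win lowers this potential by at least $\delta_k/(x_k+\gamma)$. An unsound win raises it by at most $m$. Telescoping along each state's duels and using $\pi_k\le\delta_k$,
$$\mathbb E\sum_{k\text{ sound}}\frac{\pi_k^2}{x_k+\gamma}\le\mathbb E\sum_{k\text{ sound}}\frac{\pi_k\delta_k}{x_k+\gamma}\le m(B-K+1)\le mB.$$
The Cauchy–Schwarz inequality now gives
$$W\le1+\sqrt{mB\Gamma}.\tag{13}$$

**Step 3: the urns learn the pivots.** Among the duels started so far, let $n_w(a)$ count the wins with block $w$ and challenger $a$. Let
$$Z_w=|w|+\sum_an_w(a)+\big|\{\text{states that have started a duel with block }w\}\big|.$$
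Both $n_w(a)$ and $Z_w$ are non-decreasing, and their values just before duel $k$ are $\mathcal F_k$-measurable.

Urn $U_w$ holds at most $Z_w$ balls, because each state has at most one unfinished duel. It holds at least $1+n_w(a)$ balls labelled $a\in\bar w$, because the ball of a winning duel enters when the duel starts and never leaves.

The number of (state, incumbent) pairs that ever occur is at most $B-K$ plus the number of wins. Each such pair can use $h$ blocks. The final values therefore satisfy
$$\mathbb E\sum_wZ_w^{\rm final}\le hK+W+h(B-K+W)\le h(B+2W).\tag{14}$$

Using the values just before duel $k$, define
$$V_k=\frac{Z_{w_k}}{1+n_{w_k}(c_k)}\;\mathbb I\{c_k\text{ is a pivot of }w_k\text{ and wins}\}.$$
For a fixed block and pivot, the successive denominators are $1,2,3,\dots$, and $\sum_{i\le T}1/i\le m$. Each block has at most $m$ pivots. Hence, on every sample path,
$$\sum_kV_k\le m^2\sum_wZ_w^{\rm final}.\tag{15}$$

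For a lower bound, let duel $k$ have state $s$ and incumbent $b$, and suppose $x_k>0$. Let $w$ be the block with $b\in w$ and $a_s^\star\in\bar w$, and let $a=\phi_w(s)$. Given $\mathcal F_k$, the pair $(w,a)$ is selected with probability at least $(1+n_w(a))/(hZ_w)$. By (3), Lemma 2(ii) and $1/T\le\gamma$, this challenger wins with probability at least $(x_k-3\kappa\gamma)/(4\kappa)$. Therefore
$$\mathbb E[V_k\mid\mathcal F_k]\ge\frac{x_k-3\kappa\gamma}{4\kappa h}.\tag{16}$$
This also holds when $x_k=0$, since $V_k\ge0$.

**Step 4: combining the estimates.** From (13)–(16) and $h\le m$,
$$\begin{aligned}\Gamma&\le4\kappa\gamma T/N+4\kappa m^4\big(B+2+2\sqrt{mB\Gamma}\big)\\&\le4\kappa\gamma T/N+8\kappa m^4B+\Gamma/2+32\kappa^2m^9B.\end{aligned}$$
Since $\Gamma$ is finite, $\Gamma\le8\kappa\gamma T/N+80\kappa^2m^9B$. Substituting into (12), and using $\gamma=8m/N$ and (8),
$$R(T)=O\big(\kappa mT/N+\kappa^2m^9BN\big)=O\big(\kappa^2m^5\sqrt{BT}\big).$$

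**Restarts and delays.** This bound applies to each run between restarts, conditionally on the past. The values of $B$ double and never exceed $2(S+K)$, so summing proves (5).

Now let the states and delays be fixed in advance. Rollback erases a deterministic set of at most $CM$ slots, which contains every mislabelled slot. The remaining slots form a timely run of the algorithm, to which (5) applies. Each erased slot costs at most $1$. □

### C. Proof of Theorem 2

Block $w$ has $|w|+1\le K$ symbols. By Lemma 1(ii), the prior probability of $\phi_w$ is at least
$$K^{-1}(SK)^{-(m+1)}(1-1/S)^{S-1}\ge e^{-\Lambda}.$$

Write $\hat\ell_t$ for the loss in Line 7 of Algorithm 2, and put $\eta_w=\eta/|w|$. Under the current $P_{w_t}$, this loss has mean $1-X_t$ and second moment at most $1/q_{w_t}(z_t)$. Apply $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to each normalizing constant of $P_w$. This gives the usual exponential weights inequality
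$$\sum_{t:w_t=w}\big(1-X_t-\hat\ell_t(\phi_w)\big)\le\frac{\Lambda}{\eta_w}+\frac{\eta_w}2\sum_{t:w_t=w}\frac1{q_w(z_t)}.\tag{17}$$

Let $c_t=\phi_{w_t}(\hat s_t)$ if this is an arm, and $c_t=b_t$ otherwise. Let $\mathcal G_t$ consist of the past together with $s_t$ and $\hat s_t$. Given $\mathcal G_t$, $b_t$ and $w_t$, the mean of $\hat\ell_t(\phi_{w_t})$ is $1-u_{s_t}(c_t)$, and the mean of $1/q_{w_t}(z_t)$ is $|w_t|+1\le2|w_t|$. Taking expectations in (17) and summing over blocks,
$$\mathbb E\sum_t\big(u_{s_t}(c_t)-u_{s_t}(a_t)\big)\le\frac{\Lambda hK}{\eta}+\eta T=2\sqrt{\Lambda hKT}.\tag{18}$$
By stationarity, $a_t$ and $b_t$ have the same law given $\mathcal G_t$. We may thus replace $a_t$ by $b_t$ in both (18) and (1).

If $b_t=a^\star_{\hat s_t}$, then $c_t=b_t$ by Lemma 1(i). Otherwise, exactly one of the $h$ equally likely blocks gives $c_t\ne b_t$. For that block, the gain $u_{s_t}(c_t)-u_{s_t}(b_t)$ obeys (3) if $\hat s_t=s_t$, and it is at least $-1$ in any case. Since gaps are at most $1$, in all cases
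$$2\kappa h\;\mathbb E\big[u_{s_t}(c_t)-u_{s_t}(b_t)\mid\mathcal G_t,b_t\big]\ge g_{s_t}(b_t)-\frac1T-(2\kappa+1)\,\mathbb I\{\hat s_t\ne s_t\}.$$
Summing over $t$ and applying (18) proves (6). □

### D. Proof of Theorem 3

In each part we draw the instance at random and bound the average regret. Leftover slots repeat the last state and contribute nonnegative regret.

**Part (b).** Put $n=\lfloor T/S\rfloor\ge k$, $\Delta=\frac1{16}\sqrt{k/n}$ and $\xi=\Delta k^{-3/2}$. Draw $a^\star_s\in[k]$ uniformly and independently for each state, and set
$$u_s(a)=\tfrac12+\Delta\,\mathbb I\{a=a^\star_s\}-\xi|a-a^\star_s|\qquad(a\le k).$$
Arms above $k$ are copies of arm $k$, so we may assume that the agent does not use them.

Order the states by decreasing $a^\star_s$. For $a<a'\le k$, the sign of $d(s)$ is that of $2a_s^\star-a-a'$, which is non-increasing. Every nonzero $|d(s)|$ lies in $[\xi,\Delta+k\xi]$. Hence (2) holds with $\kappa=2k^{3/2}$.

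Present each state for $n$ consecutive slots. Fix one state and condition on the history before its visit. Let $\mathbb P_a$ be the law of the visit when $a^\star_s=a$, and $\mathbb P_0$ its law when all means equal $1/2$. Let $n_a$ count the plays of $a$ during the visit.

Since $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$ for $|x|\le\frac14$,
$$\frac1k\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\frac1k\sum_a4\Delta^2\Big(\mathbb E_0n_a+\frac nk\Big)=\frac{8\Delta^2n}k=\frac1{32}.$$
Pinsker's and Jensen's inequalities give $\frac1k\sum_a\mathbb E_an_a\le n(\frac1k+\frac18)\le\frac{5n}8$. Each visit therefore costs at least $3n\Delta/8=\frac3{128}\sqrt{kn}$. The total is $\Omega(\sqrt{SkT})$.

**Part (a).** For $k=2$, the construction above has $d(s)=\pm(\Delta+\xi)$, so it satisfies (2) with $\kappa=1$. It gives $\Omega(\sqrt{ST})$. For one state and $k=K$, condition (2) holds trivially with $\kappa=1$, and the construction gives $\Omega(\sqrt{KT})$. In that case the other states are unvisited copies of the first. The larger of the two bounds proves (a).

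**Part (c).** Put $r=\lfloor\log_2(S/K)\rfloor$, $n=\lfloor T/(Kr)\rfloor\ge K^2$ and $\Delta=1/(8\sqrt n)$. Form consecutive groups of states $G_{K-1}\prec\dots\prec G_1$, each of size $2^r-1$. The remaining states copy the last state of $G_1$.

Independently in each group, choose one of the $2^r$ non-increasing sequences of signs $\sigma_s\in\{+1,-1\}$ uniformly. For $s\in G_j$, set $u_s(j)=1/2$ and
$$u_s(i+1)-u_s(i)=\begin{cases}\Delta,&i<j,\\ \sigma_s\Delta,&i=j,\\-\Delta,&i>j.\end{cases}$$
Each increment is non-increasing in $s$, so $\kappa=1$. All means lie in $[3/8,5/8]$.

In each group, present the $r$ states queried by a binary search for the sign change, each for $n$ slots. This sequence is determined by the instance. At the start of each visit, $\sigma_s$ is a fair sign given everything observed so far.

The two signs give means that differ by at most $2\Delta$. The divergence between the two laws of the visit is thus at most $n(2\Delta)^2/(15/64)<1/2$, and their total variation distance is at most $1/2$. Consequently, in each slot the agent plays on the wrong side of the cut between arms $j$ and $j+1$ with probability at least $1/4$. Each such play costs at least $\Delta$. The total regret is at least
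$$(K-1)\,r\,n\Delta/4=\Omega(\sqrt{KrT}).\qquad\square$$
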